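\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,indentfirst}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Necessary and Sufficient Condition for Solving Scalar Anticipated Backward Stochastic Systems with Lipschitz Path-Dependent Data at Polynomial Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: This paper determines which anticipation measures allow an anticipated backward stochastic differential equation to be solved at polynomial cost. The equation is scalar, its data are Lipschitz functionals of a Brownian path, and its generator depends on $Z$ only through anticipation by a nonnegative, locally finite measure $\alpha$. The cost is the number of evaluations of the data that a randomized algorithm needs, in the worst case, to find $Y(0)$ within $\eps$. We define an integrability index $p(\alpha)$ of the Laplace transform of $\alpha$, and prove that the optimal exponent of $1/\eps$ lies between two universal multiples of $p(\alpha)$. In particular, the cost is polynomial if and only if $p(\alpha)<\infty$. The exponent equals $2$ for square-integrable densities, and is of order $T/\delta$ for a point-wise lag $\delta$ shorter than the horizon $T$. For Cantor measures on $[0,T]$ the answer depends on arithmetic: the cost is polynomial for almost every contraction ratio, but not for the ratio $1/3$.

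\section{Introduction}

Anticipated Backward Stochastic Differential Equations (ABSDEs) were introduced by Peng and Yang \cite{PY} as the duals of stochastic delay equations. They also serve as state equations for forward-looking systems. Building on Cheng and Yang \cite{CY}, Cheng \cite{Cheng} proved a stochastic maximum principle for such systems, with the anticipation given by a general measure on $[0,+\infty)$. The first problem left open in \cite{Cheng} is to find efficient numerical schemes for this class.

For Markovian ABSDEs, B\'en\'ezet, Cr\'epey et al.\ \cite{BC} recently obtained the square-root rate for an implicit time discretization, under regularity assumptions. Without anticipation, much is known about the total cost in Markovian settings. Multilevel Picard methods \cite{EHJK,HJKNW} have polynomial cost for large classes of semilinear equations, including equations with gradient-dependent nonlinearities (see \cite{HJK,NNW,Poly}).

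The systems of \cite{Cheng} are not Markovian, since their coefficients are random and contain the past of the control. For path-dependent BSDEs there are branching methods \cite{HTT} and Wiener chaos methods \cite{BL,DD}. For a single expectation of a Lipschitz functional of Brownian motion, Creutzig et al.\ \cite{CDMR} showed that the Monte Carlo exponent $2$ is optimal. These results do not say how the cost of an ABSDE depends on its anticipation measure, or whether an efficient scheme exists for a given measure.

This paper answers the question for the scalar equation
\begin{equation}\label{state}
\left\{\begin{aligned}
-dY(t)&=f\big(t,W,Y(t),Y_a(t),Z_a(t)\big)\,dt-Z(t)\,dW(t), && t\in[0,T];\\
Y(t)&=g(W),\quad Z(t)=0, && t\in[T,+\infty),
\end{aligned}\right.
\end{equation}
where $g$ and $f$ are Lipschitz functionals of the path $W$, and
$$
Y_a(t)=E^{\mathcal F_t}\left[\int_{[0,+\infty)}Y(t+\theta)\mu(d\theta)\right],\qquad
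Z_a(t)=E^{\mathcal F_t}\left[\int_{[0,+\infty)}Z(t+\theta)\alpha(d\theta)\right].
$$
Here $\mu$ is a finite signed measure, and $\alpha$ is nonnegative and finite on $[0,T]$. The Dirac measure $\alpha=\delta_0$ gives the usual dependence on $Z(t)$.

Let $\gamma(\alpha)$ be the infimum of all $\gamma$ such that $O(\eps^{-\gamma})$ evaluations of $g$ and $f$ suffice to find $Y(0)$ within $\eps$, with probability $2/3$. Write $\La\alpha(z)=\int_{[0,T]}e^{-z\theta}\alpha(d\theta)$ and set, with $\inf\varnothing=+\infty$,
\begin{equation}\label{index}
p(\alpha)=\inf\left\{p\geqslant2:\ \int_{|\xi|\leqslant e^{\beta T}}\left|\La\alpha(\beta+i\xi)\right|^p d\xi\leqslant\beta^p\ \text{ for all large }\beta\right\}.
\end{equation}
Our main result is
\begin{equation}\label{main}
\max\left\{2,\frac{p(\alpha)}{1100}\right\}\leqslant\gamma(\alpha)\leqslant44\,p(\alpha).
\end{equation}
The two constants are not optimized. They do not depend on $T$, $\mu$, $\alpha$ or the Lipschitz constant. The contributions are as follows.

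\begin{itemize}
\item \textbf{Necessity for every nonnegative measure}: The lower bound holds for all adaptive randomized algorithms, and requires no regularity or self-similarity of $\alpha$. When $p(\alpha)=+\infty$, polynomial cost already fails for the fixed generator $f=|z_a|$.

\item \textbf{Sufficiency of the same condition}: When $p(\alpha)<+\infty$, we construct a scheme of polynomial cost. It uses at each level only the frequencies at which $\La\alpha$ is large.

\item \textbf{Explicit consequences}: Moving averages with square-integrable density have exponent exactly $2$. A point-wise lag $\delta\in(0,T)$ has exponent of order $T/\delta$. The Cantor measure on $[0,T]$ with ratio $1/\vartheta<1/2$ has a finite exponent for all $\vartheta$ outside a set of Hausdorff dimension zero, and an infinite one when $\vartheta$ is a Pisot number.
\end{itemize}

The lower bound hides one bit in the law of $Z$. Depending on the bit, $Z$ is close either to a Gaussian process or to a product of two Gaussian processes with the same covariance. A few evaluations of $g$ cannot separate the two laws. The integral of $|Z_a|$ does separate them in mean if $\La\alpha$ is large on a large set of frequencies. The construction can therefore be repeated over successive time intervals, and the costs multiply.

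Several tools come from earlier work. The recursion in Lemma \ref{picard} is the multilevel Picard recursion of \cite{EHJK,HJKNW}. The simulation argument in Lemma \ref{composition} is that of Gavinsky, Lee, Santha and Sanyal \cite{GLSS}. Comparing low-rank and Gaussian matrices under linear measurements is a familiar device in matrix sketching \cite{LNW}. The Cauchy--Schwarz step in Lemma \ref{frequencies} is a form of a standard argument on differences of large Fourier coefficients (see \cite[Section 4.6]{TV}).

Section \ref{prelim} contains the basic estimates. Section \ref{complexity} formulates the problem and proves both halves of (\ref{main}). Section \ref{applications} treats three families of measures.

\section{Preliminary}\label{prelim}

Let $W$ be the coordinate process on $\Omega=\{\omega\in C([0,T];\R):\omega(0)=0\}$ under the Wiener measure, with augmented filtration $(\mathcal F_t)$. We write $E_t=E^{\mathcal F_t}$, $\|\cdot\|$ for the $L^2$ norm of a random variable, and $|\omega|_{[0,t]}=\sup_{s\leqslant t}|\omega(s)|$. Fix $L\geqslant1$ and assume:

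\textbf{(H2.1)} $\mu$ is a finite signed measure on $[0,+\infty)$, and $\alpha$ is a nonnegative measure on $[0,+\infty)$ with $\alpha_0:=\alpha([0,T])<+\infty$.

\textbf{(H2.2)} $g:\Omega\to\R$ and $f:[0,T]\times\Omega\times\R^3\to\R$ are Borel, $|g(0)|\leqslant L$, $|f(t,0,0)|\leqslant L$, and
$$
|g(\omega)-g(\omega')|\leqslant L|\omega-\omega'|_{[0,T]},\qquad
|f(t,\omega,x)-f(t,\omega',x')|\leqslant L\left(|\omega-\omega'|_{[0,t]}+|x-x'|\right).
$$

Since $Z=0$ after $T$, we may assume that $\alpha$ is carried by $[0,T]$. The letters $c,C$ denote positive constants that change from line to line. They may depend on $T$, $L$, $\mu$, an upper bound for $\alpha_0$, and fixed exponents.

Let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. A \emph{source} is a progressively measurable process $D\in L^2(\nu\otimes P)$. It determines a pair $(Y^D,Z^D)$ by
$$
Y^D(t)=\int_{[t,T]}D(s)\,\nu(ds)-\int_t^TZ^D(s)\,dW(s),
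$$
with $Y^D=D(T)$ and $Z^D=0$ after $T$. Put $\Lambda D=(Y^D,Y^D_a,Z^D_a)$. Then (\ref{state}) reads
\begin{equation}\label{fixed}
D(T)=g(W),\qquad D(t)=f\big(t,W,\Lambda D(t)\big),\quad t<T.
\end{equation}
For $\beta\geqslant0$ we define
$$
|X|_\beta^2=E\int_0^Te^{2\beta t}|X(t)|^2dt,\qquad \|D\|_\beta^2=|D|_\beta^2+\beta e^{2\beta T}E|D(T)|^2 .
$$

\begin{lemma}\label{linear}
Suppose (H2.1) holds and $\beta\geqslant1$. Then $|Z^D|_\beta\leqslant\beta^{-1/2}\|D\|_\beta$ and $|\Lambda D|_\beta\leqslant C\beta^{-1/2}\|D\|_\beta$. Moreover, for every finite signed measure $\alpha'$ on $[0,T]$,
\begin{equation}\label{multiplier}
\left|E_\cdot\int Z^D(\cdot+\theta)\,\alpha'(d\theta)\right|_\beta\leqslant\sup_{\xi\in\R}|\La\alpha'(\beta+i\xi)|\;|Z^D|_\beta .
\end{equation}
\end{lemma}
\begin{proof}
It\^o's formula for $e^{2\beta t}|Y^D(t)|^2$ gives $|Z^D|_\beta^2\leqslant e^{2\beta T}E|D(T)|^2+|D|_\beta^2/(2\beta)$. For (\ref{multiplier}), remove the conditional expectation by Jensen's inequality and apply Plancherel's Theorem to $e^{\beta t}Z^D(t)$. This also bounds $Z^D_a$. For the other two components, Fubini's Theorem gives
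\begin{equation}\label{Yrep}
\big(Y^D(t),Y^D_a(t)\big)=E_t\int_{[t,T]}\big(1,\bar\mu(t,s)\big)D(s)\,\nu(ds),
\end{equation}
where $\bar\mu(t,s)=\mu([0,s-t])$ for $s<T$ and $\bar\mu(t,T)=\mu([0,+\infty))$. The claim follows from
\begin{equation}\label{hardy}
\int_0^Te^{2\beta t}\int_{[t,T]}E|D(s)|^2\,\nu(ds)\,dt\leqslant\beta^{-1}\|D\|_\beta^2 .
\end{equation}
\end{proof}

For large $\beta$, equation (\ref{fixed}) is thus a contraction. We recover the known well-posedness \cite{PY,Cheng} for every terminal value $\zeta\in L^2(\mathcal F_T)$, together with the bound $|D|_0+|Z|_0\leqslant C(1+\|\zeta\|)$. We also need stability under errors that are small only in $L^1(dt)$.

\begin{lemma}\label{stability}
Suppose (H2.1) and (H2.2) hold. Let $(Y,Z)$ solve (\ref{state}) on $[\tau,T]$ with terminal value $\zeta$. Let $(\tilde Y,\tilde Z)$ solve it with terminal value $\tilde\zeta$ and generator $f+r(t)$, where $r$ is adapted and square integrable. Then
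$$
\|Y(\tau)-\tilde Y(\tau)\|\leqslant C\left(\|\zeta-\tilde\zeta\|+\int_\tau^T\|r(t)\|\,dt\right).
$$
\end{lemma}
\begin{proof}
Take all norms on $[\tau,T]$ and put $r(T)=0$. Write the two sources as $D$ and $\tilde D+r$. By Lemma \ref{linear},
$$
|D-\tilde D|_\beta\leqslant C\beta^{-1/2}\|D-\tilde D\|_\beta+L|\Lambda r|_\beta .
$$
Fix $\beta$ with $C\beta^{-1/2}\leqslant1/2$. By (\ref{Yrep}) and It\^o's isometry, $|\Lambda r|_\beta\leqslant C\int_\tau^T\|r(t)\|dt$. Hence $|D-\tilde D|_0$ satisfies the asserted bound, and we conclude by (\ref{Yrep}).
\end{proof}

\section{Complexity Problem}\label{complexity}

We define the cost in Section \ref{formulation}. The lower bound is proved in Section \ref{necessary} and the upper bound in Section \ref{sufficient}.

\subsection{Formulation of Problem}\label{formulation}

An algorithm knows $T,L,\mu,\alpha$ and $\eps$. It learns about the data only by evaluating $g(\omega)$ or $f(t,\omega,x)$ at arguments of its choice. Each argument, and the output, is a measurable function of the previous answers and of an independent random seed. Only evaluations are counted. In particular, the algorithm may draw Brownian paths freely.

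Let $N_\alpha(\eps)$ be the least $N$ for which some algorithm makes at most $N$ evaluations and returns a number $\hat Y$ with
$$
P\big(|\hat Y-Y(0)|\leqslant\eps\big)\geqslant\tfrac23\qquad\text{for every }(g,f)\text{ satisfying (H2.2)}.
$$
The cost exponent is
$$
\gamma(\alpha)=\limsup_{\eps\to0}\frac{\log N_\alpha(\eps)}{\log(1/\eps)},
$$
and the cost is called polynomial if $\gamma(\alpha)<+\infty$.

\subsection{Necessary Conditions.}\label{necessary}

We begin with the Monte Carlo bound, which is of the type proved in \cite{CDMR}.

\begin{lemma}\label{two}
Under (H2.1), $\gamma(\alpha)\geqslant2$.
\end{lemma}
\begin{proof}
Take $f=0$ and $J=\lceil4\log_2(1/\eps)\rceil$. Let $G_1,\dots,G_J$ be the normalized increments of $W$ over $J$ equal subintervals. The function $\chi=\min(1,J\min_i|G_i|)$ is independent of their signs, and $E\chi\geqslant1/5$. Given signs $b_x$, $x\in\{\pm1\}^J$, put
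$$
g=c_0J^{-3/2}\chi\, b_{\operatorname{sgn}G},\qquad c_0=\min(1,\sqrt T/2).
$$
This satisfies (H2.2), because $\chi$ vanishes wherever a sign changes. Let the $b_x$ be independent, either all with mean $t$ or all with mean $-t$, where $t=20J^{3/2}\eps/c_0$. With probability $1-o(1)$ we have $Y(0)\geqslant2\eps$ in the first case and $Y(0)\leqslant-2\eps$ in the second. An evaluation reveals at most one $b_x$, and so adds at most $Ct^2$ to the relative entropy of the two laws of the answers. Pinsker's inequality gives $N_\alpha(\eps)\geqslant c/t^2$.
\end{proof}

In the following lemmas we fix $p$ with $130\leqslant p<p(\alpha)$. There are then arbitrarily large $\beta$ such that
\begin{equation}\label{failure}
\int_{-R}^R|\La\alpha(\beta+i\xi)|^pd\xi>\beta^p,\qquad R:=e^{\beta T}.
\end{equation}
All statements below refer to sufficiently large $\beta$ with this property.

\begin{lemma}\label{frequencies}
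There exist $\lambda\in(0,\alpha_0)$, an integer $d\leqslant5R$ and a smooth curve $e(t)$ on the unit sphere of $\R^d$ with the following properties. Put $Q=\beta/\lambda$ and $\ell=\beta^{-1}\log Q$. Then $Q^{p-1}\leqslant2R$, $|e'(t)|\leqslant R$, and $\langle e(t),e(s)\rangle=\Gamma(t-s)$ for a function $\Gamma$ with
\begin{equation}\label{gamma}
\int_0^T\!\!\int_0^T\Gamma(t-s)^2\,dt\,ds\leqslant CQ^{1-p},\qquad
\iint_{[0,\ell]^2}\Gamma(\theta-\theta')^2\,\alpha(d\theta)\alpha(d\theta')\geqslant c\lambda^4 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Xi_\lambda=\{\xi\in[-R,R]:|\La\alpha(\beta+i\xi)|>\lambda\}$. If its measure were at most $(\beta/\lambda)^{p-1}$ for all $\lambda$, the integral in (\ref{failure}) would be at most $p\alpha_0\beta^{p-1}$. Hence there is $\lambda\in(0,\alpha_0)$ with $Q^{p-1}<|\Xi_\lambda|\leqslant2R$.

Let $m=\lceil|\Xi_\lambda|\rceil$ and $d=2m$. For $\xi_1,\dots,\xi_m\in\Xi_\lambda$ put
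$$
e(t)=m^{-1/2}(\cos\xi_kt,\sin\xi_kt)_{k\leqslant m},\qquad \Gamma(t)=m^{-1}\sum_k\cos\xi_kt .
$$
If the $\xi_k$ are independent and uniform on $\Xi_\lambda$, Plancherel's Theorem gives
$$
E\int_{-T}^T\Gamma(t)^2dt\leqslant\frac{2T}m+\frac{2\pi}{|\Xi_\lambda|}.
$$
We fix a choice for which the first inequality in (\ref{gamma}) holds.

The measure $\alpha'=e^{-\beta\theta}1_{[0,\ell]}\alpha$ satisfies $0\leqslant\alpha'\leqslant\alpha$ and $|\La\alpha'(i\xi_k)|\geqslant\lambda-\alpha_0/Q\geqslant\lambda/2$. Therefore
$$
\iint\Gamma(\theta-\theta')\,\alpha'(d\theta)\alpha'(d\theta')=m^{-1}\sum_k|\La\alpha'(i\xi_k)|^2\geqslant\lambda^2/4 .
$$
The Cauchy--Schwarz inequality gives the second inequality in (\ref{gamma}).
\end{proof}

Note that $Q\geqslant\beta/\alpha_0$ tends to infinity with $\beta$. We now introduce two laws for a $d\times d$ matrix $A$. Under $\mathsf P_+$ its entries are independent standard Gaussians. Under $\mathsf P_-$ we have $A=v'v^\top$, with independent standard Gaussian vectors $v,v'$. Write $\langle A,S\rangle=\tr(A^\top S)$, and let $|S|$ be the Frobenius norm. Both laws are symmetric, and $\mathsf E_\pm\langle A,S\rangle^2=|S|^2$.

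\begin{lemma}\label{gap}
There is a universal $c>0$ such that, for every nonzero positive semidefinite $S$,
$$
\mathsf E_+|\langle A,S\rangle|-\mathsf E_-|\langle A,S\rangle|\geqslant c\,|S|^3/(\tr S)^2 .
$$
\end{lemma}
\begin{proof}
By homogeneity assume $|S|=1$. Put $U=|Sv|$, so that $EU^2=1$. The left side equals
$$
\sqrt{2/\pi}\,(1-EU)=(2\pi)^{-1/2}E(U-1)^2 .
$$
The $L^4$ and $L^2$ norms of Gaussian quadratic polynomials are equivalent, with a universal constant. Hence H\"older's inequality gives
$$
E(U^2-1)^2\leqslant\|U-1\|\,\|U^2-1\|_{L^4}\|U+1\|_{L^4}\leqslant C\|U-1\|\,\|U^2-1\| .
$$
Thus $E(U-1)^2\geqslant cE(U^2-1)^2=2c\tr S^4$. Finally, $1=\tr S^2\leqslant(\tr S)^{2/3}(\tr S^4)^{1/3}$.
\end{proof}

\textbf{Time blocks.} Put
$$
n=\lfloor T/(3\ell)\rfloor-1,\qquad \kappa=Q^{-4},\qquad h=R^{-16},\qquad \tau_j=3(j+1)\ell\quad(-1\leqslant j\leqslant n).
$$
Since $T/\ell=\log R/\log Q$ and $Q^{p-1}\leqslant2R$, we have $n\geqslant39$ and
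\begin{equation}\label{depth}
R^{3/10}\leqslant Q^n\leqslant Q^{n+1}\leqslant R^{1/3}.
\end{equation}
Also $h\leqslant\ell$. Let $[\,\cdot\,]$ denote rounding to the nearest integer, entry by entry. With $I_j=[\tau_j,\tau_j+2\ell]$, define
$$
H_j=\int_{I_j}e(t)e(t)^\top dW(t),\qquad x_j=R^{-2}[R^2H_j],\qquad
y_j=\left[\frac{W(\tau_{j+1})-W(\tau_{j+1}-h)}{h}\right]
$$
for $0\leqslant j<n$. Define $y_{-1}$ by the same formula. The integral $H_j$ makes sense for every path, by integration by parts. Both $x_j$ and $y_j$ take countably many values, and $\pi(y):=P(y_j=y)\leqslant\sqrt h$.

For a symmetric matrix $x$, put $\tilde x=x$ if $\tr x^4\leqslant Q^{25-p}$, and $\tilde x=0$ otherwise. Wick's formula and (\ref{gamma}) give
$$
E\tr H_j^4=\iint_{I_j^2}\big(2\Gamma(t-s)^2+\Gamma(t-s)^4\big)dt\,ds\leqslant CQ^{1-p}.
$$
Since $|x_j-H_j|\leqslant dR^{-2}\leqslant5/R$, Markov's inequality yields
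\begin{equation}\label{typical}
P(\tilde x_j\neq x_j)\leqslant CQ^{-24}=C\kappa^6 .
\end{equation}

\textbf{A random tree.} The nodes of depth $0$ are the integers. A node $u$ of depth $j<n$ has a child $(u,x,y)$ for each possible value $(x,y)$ of $(x_j,y_j)$. Each node carries a bit $b_u\in\{\pm1\}$, drawn independently of $W$ as follows.
\begin{itemize}
\item All nodes of depth $0$ carry the same unknown bit $b$.
\item Given the bits of depth $j$, draw independent matrices $A_u$ with laws $\mathsf P_{b_u}$.
\item Given these matrices, draw the bits of depth $j+1$ independently, where $b_{(u,x,y)}$ has mean $\frac12\sin\big(\kappa\langle A_u,\tilde x\rangle\big)$.
\end{itemize}
A path $\omega$ selects the leaf $(y_{-1},x_0,y_0,\dots,x_{n-1},y_{n-1})$. Let $g_0(\omega)$ be the bit at that leaf. The next lemma shows that the ABSDE recovers $b$.

\begin{lemma}\label{signal}
Let $Y$ solve (\ref{state}) with terminal value $g_0$ and generator $|z_a|$. There are constants $M_0$ and $B_0\geqslant R^{-10/3}$, depending neither on $b$ nor on the tree, such that $Y(0)-M_0-B_0b$ has norm at most $CR^{-4}$ in $L^2$ over the tree.
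\end{lemma}
\begin{proof}
For a node $u$ of depth $j$, let $g_u$ be the bit at the leaf $(u,x_j,y_j,\dots,x_{n-1},y_{n-1})$. Let $(Y_u,Z_u)$ be the corresponding solution on $[\tau_j,T]$. It depends only on the increments of $W$ after $\tau_j$. For a fixed tree, therefore,
$$
V_u=Y_u(\tau_j)\qquad\text{and}\qquad z_u(s)=EZ_u(s)
$$
are deterministic, and $|V_u|+\int_{\tau_j}^T|z_u(s)|^2ds\leqslant C$. Write the mean of $V_u$ given $b_u$ as $M_j+B_jb_u$. In particular $B_n=1$.

The mean of $z_u$ given $b_u$ is zero. Indeed, replacing $W$ by $-W$ changes the signs of all $x_i$ and $y_i$ almost surely. Since $\mathsf P_\pm$ are symmetric, this preserves the conditional law of the random functional $g_u$. Since the generator is even, it changes $z_u$ into $-z_u$.

Fix $u$ of depth $j<n$, and suppose $B:=B_{j+1}\geqslant0$. In the rest of the proof, $E_t$ acts on $W$ only. The norm $\|\cdot\|$ is taken over both $W$ and the tree, given $b_u$. Put
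$$
a(t)=e(t)^\top A_ue(t),\qquad S(t)=\int1_{I_j}(t+\theta)\,e(t+\theta)e(t+\theta)^\top\alpha(d\theta),\qquad t_*=\tau_{j+1}-h .
$$

\emph{Step 1: the value at the end of the block.} After $\tau_{j+1}$, the pair $(Y_u,Z_u)$ coincides with the solution attached to the child $(u,x_j,y_j)$. Thus $F:=Y_u(\tau_{j+1})=V_{(u,x_j,y_j)}$, and
$$
E_{t_*}F=\sum_y\pi(y)V_{(u,x_j,y)} .
$$
Given $A_u$ and $x_j$, the variables $V_{(u,x_j,y)}$ are independent and bounded. Their common mean is $M_{j+1}+\frac B2\sin(\kappa\langle A_u,\tilde x_j\rangle)$, and $\sum_y\pi(y)^2\leqslant\sqrt h=R^{-8}$. Moreover, $\langle A_u,H_j\rangle=\int_{I_j}a\,dW$ is bounded in $L^6$, and $\|\langle A_u,x_j-H_j\rangle\|\leqslant5/R\leqslant\kappa^2$. Using (\ref{typical}) and $|\sin s-s|\leqslant|s|^3$, we obtain
\begin{equation}\label{block}
E_{t_*}F=M_{j+1}+\frac{\kappa B}2\int_{I_j}a\,dW+F',\qquad\|F'\|\leqslant C(\kappa^3B+R^{-4}).
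\end{equation}

\emph{Step 2: the anticipated term.} Let $\tilde Z$ be the martingale integrand of $F$ on $[\tau_j,\tau_{j+1}]$, and let $\tilde Z=Z_u$ afterwards. We claim that
\begin{equation}\label{residual}
\int_{\tau_j}^{\tau_{j+1}}\Big\|\tilde Z_a(t)-\frac{\kappa B}2\langle A_u,S(t)\rangle\Big\|\,dt\leqslant C(\kappa^3B+R^{-4}).
\end{equation}
The stochastic integral in (\ref{block}) contributes exactly $\frac{\kappa B}2\langle A_u,S(t)\rangle$ to $\tilde Z_a(t)$. The term $F'$ contributes at most $C\|F'\|$ to (\ref{residual}). The integrand of $F-E_{t_*}F$ is bounded in $L^2$ and vanishes outside $[t_*,\tau_{j+1}]$, so it contributes at most $C\sqrt h$.

It remains to treat the values $\tilde Z(s)$ with $s>\tau_{j+1}$. Their contribution over $t\in[t_*,\tau_{j+1}]$ is at most $C\sqrt h$, by the Cauchy--Schwarz and Young inequalities. For $t\leqslant t_*$ we have
$$
E_t\tilde Z(s)=E_t\bar z(s),\qquad \bar z(s)=\sum_y\pi(y)z_{(u,x_j,y)}(s).
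$$
Given $A_u$ and $x_j$, the summands are independent and centered. Hence $\int\|\bar z(s)\|^2ds\leqslant CR^{-8}$, which proves (\ref{residual}).

\emph{Step 3: the recursion.} Define
$$
\tilde Y(t)=E_tF+\frac{\kappa B}2\int_t^{\tau_{j+1}}|\langle A_u,S(s)\rangle|\,ds,\qquad t\in[\tau_j,\tau_{j+1}],
$$
and $\tilde Y=Y_u$ afterwards. The pair $(\tilde Y,\tilde Z)$ solves the equation of $(Y_u,Z_u)$, up to an error in the generator that is controlled by (\ref{residual}). We apply Lemma \ref{stability} for each tree and use (\ref{block}). This gives
$$
\Big\|V_u-M_{j+1}-\frac{\kappa B}2\Phi(A_u)\Big\|\leqslant C(\kappa^3B+R^{-4}),\qquad
\Phi(A):=\int_{\tau_j}^{\tau_{j+1}}|\langle A,S(t)\rangle|\,dt .
$$
Since $\alpha\geqslant0$, each $S(t)$ is positive semidefinite, with trace at most $\alpha_0$. For $t\in[\tau_j,\tau_j+\ell]$, (\ref{gamma}) gives $|S(t)|^2\geqslant c\lambda^4$. By Lemma \ref{gap},
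$$
\mathsf E_+\Phi-\mathsf E_-\Phi\geqslant c\,\ell\lambda^6\geqslant c\,\beta^5Q^{-6}.
$$
Consequently
$$
B_j\geqslant\big(c\beta^5Q^{-10}-CQ^{-12}\big)B_{j+1}-CR^{-4}\geqslant2Q^{-10}B_{j+1}-CR^{-4}.
$$
By (\ref{depth}), $Q^{-10n}\geqslant R^{-10/3}\geqslant CR^{-4}$. Backward induction gives $B_j\geqslant Q^{-10(n-j)}$, and so $B_0\geqslant R^{-10/3}$.

On the initial block $[0,\tau_0]$ we have $F=V_{y_{-1}}$. The trees below the nodes of depth $0$ are independent given $b$, so $\|E_{t_*}F-M_0-B_0b\|\leqslant CR^{-4}$. Steps 2 and 3, with $a=0$ and $S=0$, complete the proof.
\end{proof}

We next show that $b$ is hard to learn by reading leaves. Put $q=\lfloor\frac12Q^{(p-25)/8}\rfloor$.

\begin{lemma}\label{onelevel}
Suppose a deterministic adaptive procedure reads the bits of at most $q$ children of a node $u$. Let $P_\pm$ be the laws of its string of answers, given $b_u=\pm1$. Their total variation distance is at most $1/(16q^2)$.
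\end{lemma}
\begin{proof}
We may assume that no child is read twice. A string $o=(o_i)$ of answers determines the children $(u,x^i,y^i)$ that were read, and
$$
P_\pm(o)=\mathsf E_\pm\Psi\big((\kappa\langle A,\tilde x^i\rangle)_i\big),\qquad\Psi(s)=\prod_i\frac{2+o_i\sin s_i}4 .
$$
We have $|\partial_i\partial_k\Psi|\leqslant\Psi$. Let $\psi(\Sigma)$ be the mean of $\Psi$ under the centered Gaussian law with covariance $\Sigma$. Differentiation along the segment from $\Sigma$ to $\Sigma'$ gives
$$
|\log\psi(\Sigma)-\log\psi(\Sigma')|\leqslant\frac12\sum_{i,k}|\Sigma_{ik}-\Sigma'_{ik}| .
$$
Under $\mathsf P_+$, the argument of $\Psi$ is Gaussian with covariance $\Sigma_{ik}=\kappa^2\tr(\tilde x^i\tilde x^k)$. Under $\mathsf P_-$ and given $v$, it is Gaussian with covariance $\Sigma'_{ik}=\kappa^2v^\top\tilde x^i\tilde x^kv$. The latter has mean $\Sigma_{ik}$, and its variance is at most
$$
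2|\tilde x^i\tilde x^k|^2\leqslant2\big(\tr(\tilde x^i)^4\,\tr(\tilde x^k)^4\big)^{1/2}\leqslant2Q^{25-p}\leqslant2(2q)^{-8}.
$$
Jensen's inequality now gives $P_-(o)\geqslant\exp(-q^2(2q)^{-4})P_+(o)$ for every $o$, and the claim follows.
\end{proof}

\begin{lemma}\label{composition}
Suppose a randomized algorithm reads at most $N$ leaves. The laws of its output for $b=1$ and for $b=-1$ have total variation distance at most $N(2/q)^n$.
\end{lemma}
\begin{proof}
Consider an algorithm that reads bits of depth $j+1$. We simulate it exactly by one that reads bits of depth $j$. When a new child of $u$ is requested, let $w_\pm$ be the probability that its bit is $1$, given $b_u=\pm1$ and the earlier answers about children of $u$. Draw a fresh uniform variable $U$, and answer $1$ if $U\leqslant w_{b_u}$ and $-1$ otherwise. The answers then have the correct joint law. The simulator needs to read $b_u$ only when $U$ falls between $w_+$ and $w_-$.

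Fix all bits of depth $j$, the seed of the algorithm, and the uniform variables used at nodes other than $u$. This determines whether any child of $u$ is requested. If one is, the requests at $u$ form a deterministic adaptive procedure. The probability that its first $i$ answers form the string $o$, without $b_u$ having been read, is at most $P_+(o)$. Furthermore,
$$
P_+(o)(w_+-w_-)=(1-w_-)(P_+-P_-)(o,1)-w_-(P_+-P_-)(o,-1).
$$
We take absolute values, sum over $o$ and over $i<q$, and apply Lemma \ref{onelevel}. The probability that $b_u$ is read during the first $q$ requests at $u$ is then at most $2q/(16q^2)\leqslant1/q$.

If $N'$ bits of depth $j+1$ are requested, then at most $N'$ nodes receive a request, and at most $N'/q$ nodes receive more than $q$. Hence the simulator reads at most $2E[N']/q$ bits on average. After $n$ such steps we have an algorithm with the same output law, which reads a bit of depth $0$ with probability at most $N(2/q)^n$. Until it does so, its behavior does not depend on $b$.
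\end{proof}

\begin{theorem}\label{lower}
(Necessary conditions for polynomial cost) Assume (H2.1). For the class of data (H2.2),
$$
\gamma(\alpha)\geqslant\max\{2,\,p(\alpha)/1100\}.
$$
If $p(\alpha)=+\infty$, the cost is not polynomial even when the generator is known to be $f=|z_a|$.
\end{theorem}
\begin{proof}
By Lemma \ref{two}, it suffices to prove $\gamma(\alpha)\geqslant p/1100$ for $130\leqslant p<p(\alpha)$, using the generator $|z_a|$.

We first make $g_0$ Lipschitz. Let $\varphi_1,\dots,\varphi_K$ be the linear functionals of the path that are rounded in the definitions of the $x_j$ and $y_j$. There are $K\leqslant C\beta R^2$ of them, and each has Lipschitz constant at most $2R^{16}$. Put
$$
\chi=\min\Big(1,\ R^{11}\min_i\operatorname{dist}\big(\varphi_i,\mathbb Z+\tfrac12\big)\Big).
$$
If two paths $\omega,\omega'$ select different leaves, a half-integer lies between $\varphi_i(\omega)$ and $\varphi_i(\omega')$ for some $i$. In that case $\chi(\omega)+\chi(\omega')\leqslant R^{11}|\varphi_i(\omega)-\varphi_i(\omega')|$. It follows that $g=\chi g_0/(2R^{27})$ satisfies (H2.2).

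For $\eta\leqslant1/4$, a centered Gaussian variable lies within $\eta$ of $\mathbb Z+\frac12$ with probability at most $8\eta$. To see this, compare the mass near $k+\frac12$ with that of $[k,k+\frac14]$, for $k\geqslant0$. Hence, for every tree,
$$
\|\chi g_0-g_0\|^2\leqslant8KR^{-11}\leqslant R^{-8}.
$$
The generator is positively homogeneous. By Lemmas \ref{stability} and \ref{signal}, the solution with terminal value $g$ therefore satisfies $2R^{27}Y(0)=M_0+B_0b+O(R^{-4})$ in $L^2$ over the tree.

Take $\eps=R^{-31}$, and let $\hat Y$ be the output of a successful algorithm with $N$ evaluations. Since $B_0\geqslant R^{-10/3}$, the sign of $2R^{27}\hat Y-M_0$ equals $b$ with probability at least $5/8$, for each value of $b$. An evaluation of $g$ reads at most one leaf. Lemma \ref{composition} gives $N\geqslant\frac14(q/2)^n$. As $p\geqslant130$, we have $q/2\geqslant Q^{p/10}$. By (\ref{depth}),
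$$
N_\alpha(R^{-31})\geqslant\tfrac14R^{3p/100}
$$
for arbitrarily large $R$. Thus $\gamma(\alpha)\geqslant3p/3100\geqslant p/1100$.
\end{proof}

\subsection{Sufficient Conditions.}\label{sufficient}

We first replace $\alpha$ by a measure with a density. For $h\in(0,1)$, let $\alpha^h$ be the convolution of $\alpha$ with the uniform law on $[0,h]$. For $J\geqslant2$, let $\Pi_t\omega$ be the linear interpolation of the stopped path $\omega(\cdot\wedge t)$ on the grid $t_k=kT/J$. The data
$$
g^J(\omega)=g(\Pi_T\omega),\qquad f^J(t,\omega,x)=f(t,\Pi_t\omega,x)
$$
again satisfy (H2.2).

\begin{lemma}\label{smoothing}
Suppose (H2.1) and (H2.2) hold. Replacing $(g,f,\alpha)$ by $(g^J,f^J,\alpha^h)$ changes $Y(0)$ by at most $C\big(\sqrt{J^{-1}\log J}+\sqrt{Jh}\big)$.
\end{lemma}
\begin{proof}
The largest oscillation of $W$ over a grid cell has $L^2$ norm at most $C\sqrt{J^{-1}\log J}$. By Lemma \ref{stability}, this bounds the effect of changing the data. Let $D$ be the source of the solution $(Y,Z)$ for $(g^J,f^J,\alpha)$, and put $\mathcal G_t=\sigma(W(t\wedge t_k):k\leqslant J)$.

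Let $X\in L^2(\mathcal G_s)$ have martingale integrand $Z[X]$. For almost all $t<r<s$, the variable $E_tZ[X](r)$ is $\mathcal G_t$-measurable, and it equals $Z[X](t)$ if $t$ and $r$ lie in the same cell. For smooth $X$ this follows from the Clark--Ocone formula, since the Malliavin derivative of $X$ is constant on each cell up to time $s$. The general case follows by density.

For any source $D'$, the stochastic Fubini Theorem gives $Z^{D'}(r)=\int_{[r,T]}Z[D'(s)](r)\,\nu(ds)$. Hence the Picard iteration for (\ref{fixed}) preserves $\mathcal G$-adapted sources, and $D$ is $\mathcal G$-adapted.

Put $Z^h(t)=h^{-1}E_t\int_t^{t+h}Z(r)\,dr$. If $[t,t+h]$ lies in one cell, the preceding facts give
$$
Z(t)-Z^h(t)=\int_t^{t+h}\Big(1-\frac{s-t}h\Big)Z[D(s)](t)\,ds .
$$
The integral of $\|Z(t)-Z^h(t)\|^2$ over these $t$ is at most $h|D|_0^2$. The other $t$ form a set of measure at most $Jh$, and $|Z^h|_0\leqslant|Z|_0\leqslant C$. Therefore
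$$
\int_0^T\|Z(t)-Z^h(t)\|\,dt\leqslant C\sqrt{Jh}.
$$
The anticipation of $Z$ by $\alpha^h$ equals the anticipation of $Z^h$ by $\alpha$. So $(Y,Z)$ solves the equation with measure $\alpha^h$ up to an error of this size, and Lemma \ref{stability} applies again.
\end{proof}

A \emph{randomized source} $D$ is a source that also depends on an independent seed. Its mean over the seed is denoted by $\bar D$. From now on the norms include expectation over all seeds. A \emph{call} to $D$ is an evaluation at one point $(s,\omega)$ with a fresh seed.

\begin{lemma}\label{sampling}
Suppose $\alpha(d\theta)=k(\theta)d\theta$ on $[0,T]$, where $k\in L^2(0,+\infty)$ has compact support. Let $\iota>0$, $\beta\geqslant3$ and $\rho\in(0,1]$. There is a Monte Carlo estimator $\mathcal S_\rho D(t,\omega)$ with
\begin{equation}\label{estimator}
|\mathcal S_\rho D-\Lambda\bar D|_\beta\leqslant C\rho\beta^{-1/2}\|D\|_\beta
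\end{equation}
for every randomized source $D$. Its first component is the average of at least $\rho^{-2}$ independent unbiased samples of (\ref{Yrep}). It can be chosen in either of two ways.

(i) It makes at most $C\rho^{-2-\iota}$ calls. Here the constants also depend on $\|k\|_{L^2}$.

(ii) If $\hat k_\beta(\xi):=\int_0^\infty e^{-(\beta+i\xi)\theta}k(\theta)d\theta$ satisfies $\|\hat k_\beta\|_{L^p(\R)}\leqslant2\beta$ for some $p\geqslant2$, it makes at most $C(\beta^{3/2}/\rho)^{p+\iota}$ calls. Here the constants do not depend on $k$.
\end{lemma}
\begin{proof}
For $k'\in L^2(0,T)$, put $G(t,s)=\int_t^sk'(r-t)\,dW(r)$. It\^o's isometry gives
\begin{equation}\label{weight}
E_t\int_t^Tk'(r-t)Z^{\bar D}(r)\,dr=E_t\int_{[t,T]}G(t,s)\bar D(s)\,\nu(ds).
\end{equation}
Given $(t,\omega)$, draw $s$ from the normalized restriction of $\nu$ to $[t,T]$, and continue $\omega$ after $t$ by an independent Brownian motion. One sample is
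$$
\nu([t,T])\,\big(1,\ \bar\mu(t,s),\ G(t,s)1_{\{|G(t,s)|\leqslant\Theta\sigma(t,s)\}}\big)\,D(s),
$$
where $\sigma(t,s)\geqslant\max(1,\|G(t,s)\|)$ and $\Theta\geqslant1$. Let $\mathcal S_\rho D$ be the average of $m$ independent samples.

The discarded part of the Gaussian weight has $L^2$ norm at most $2\sigma(t,s)e^{-\Theta^2/8}$. The mean square error at time $t$, relative to (\ref{Yrep}) and (\ref{weight}), is therefore at most
\begin{equation}\label{mse}
C\left(e^{-\Theta^2/4}+\frac{\Theta^2}m\right)\int_{[t,T]}\sigma(t,s)^2E|D(s)|^2\,\nu(ds).
\end{equation}
For (i), take $k'=k$, $\sigma=\max(1,\|k\|_{L^2})$, $\Theta^2=8\log(e/\rho)$ and $m=\lceil\Theta^2/\rho^2\rceil$. Then use (\ref{hardy}).

For (ii), put $\eta=\rho\beta^{-1/2}$ and $X=\beta/\eta$. Split $\hat k_\beta=\phi_0+\phi_1$, where $\phi_1$ is the part on which $|\hat k_\beta|>\eta/\log X$. Define the real function $k'$ by letting $e^{-\beta\theta}k'(\theta)$ be the inverse Fourier transform of $\phi_1$, restricted to $[0,T]$.

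Multiplication by $1_{[0,T]}$ acts on Fourier transforms as convolution with a function bounded by $\min(T,2/|\xi|)$. We split this convolution at $|\xi|=X^p$ and use H\"older's inequality on the outer part:
$$
\sup_\xi|\La(k-k')(\beta+i\xi)|\leqslant C\|\phi_0\|_{L^\infty}\log X+C\|\phi_0\|_{L^p}X^{-1}\leqslant C\eta .
$$
By Lemma \ref{linear}, replacing $k$ by $k'$ causes an error of at most $C\eta\|D\|_\beta$. Next,
$$
\|\phi_1\|_{L^2}^2\leqslant(\eta/\log X)^{2-p}(2\beta)^p\leqslant\sigma_0^2:=\eta^2(2X\log X)^p ,
$$
and $\sigma_0\geqslant1$. We may thus take
$$
\sigma(t,s)=\sigma_0e^{\beta(s-t)},\qquad\Theta^2=8p\log X,\qquad m=\lceil\Theta^2\sigma_0^2/\eta^2\rceil\leqslant CX^{p+\iota}.
$$
Then (\ref{mse}) is at most $C\eta^2e^{-2\beta t}\|D\|_\beta^2$, and (\ref{estimator}) follows.
\end{proof}

\begin{lemma}\label{picard}
Suppose (H2.1) and (H2.2) hold, and fix $\beta\geqslant3$. Suppose that, for every $\rho\in(0,1]$, an estimator as in Lemma \ref{sampling} makes at most $K\rho^{-r}$ calls, where $K,r\geqslant1$. Then, for every $n\geqslant2$, the value $Y(0)$ can be estimated with root mean square error at most $C^ne^{\beta T}\beta^{1-n/2}$, using at most $(3K\beta^{r/2})^n$ evaluations.
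\end{lemma}
\begin{proof}
Define randomized sources by $D^0=0$ and, for $j\geqslant1$,
$$
D^j(T)=g,\qquad D^j(t)=f\big(t,W,U^j(t)\big),\qquad U^j=\sum_{i=1}^{j-1}\mathcal S_{\beta^{(i-j)/2}}\big[D^i-D^{i-1}\big],
$$
with fresh seeds in all calls. Let $D$ solve (\ref{fixed}), and put $d_j=\|D^j-D\|_\beta$. The quantities $\Lambda(\bar D^i-\bar D^{i-1})$ sum to $\Lambda\bar D^{j-1}$. Hence Lemma \ref{linear} and (\ref{estimator}) give
$$
d_j\leqslant L|U^j-\Lambda D|_\beta\leqslant C\beta^{-1/2}d_{j-1}+C\sum_{i=1}^{j-1}\beta^{(i-j-1)/2}(d_i+d_{i-1}).
$$
Thus $\beta^{j/2}d_j\leqslant C\sum_{i<j}\beta^{i/2}d_i$. It follows that $\beta^{j/2}d_j\leqslant C^jd_0$, where $d_0\leqslant C\sqrt\beta\,e^{\beta T}$.

We output the first component of $U^n(0)$. Since $E\int|D'|^2d\nu\leqslant\|D'\|_\beta^2$ for every source $D'$, its error is at most
$$
Cd_{n-1}+C\sum_{i=1}^{n-1}\beta^{(i-n)/2}(d_i+d_{i-1})\leqslant C^ne^{\beta T}\beta^{1-n/2}.
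$$
The cost $c_j$ of a call to $D^j$ satisfies $c_0=0$ and
$$
c_j\leqslant1+K\sum_{i=1}^{j-1}\beta^{r(j-i)/2}(c_i+c_{i-1}).
$$
By induction, $c_j\leqslant(1+2K)^j\beta^{rj/2}$.
\end{proof}

\begin{theorem}\label{upper}
(Sufficient conditions for polynomial cost) Assume (H2.1). For the class of data (H2.2),
$$
\gamma(\alpha)\leqslant44\,p(\alpha).
$$
If $\alpha$ has a square-integrable density on $[0,T]$, then $\gamma(\alpha)\leqslant2$.
\end{theorem}
\begin{proof}
Let $p$ satisfy the condition in (\ref{index}), and let $\iota>0$. Choose
$$
J=\lceil\eps^{-5/2}\rceil,\qquad h=\eps^5,\qquad e^{\beta T}=h^{-2}=\eps^{-10}.
$$
By Lemma \ref{smoothing}, passing to $(g^J,f^J,\alpha^h)$ changes $Y(0)$ by $o(\eps)$. The density $k$ of $\alpha^h$ is bounded and has compact support, and
$$
|\hat k_\beta(\xi)|\leqslant|\La\alpha(\beta+i\xi)|\min\left(1,\frac2{h|\xi|}\right).
$$
Splitting at $|\xi|=e^{\beta T}$ gives $\|\hat k_\beta\|_{L^p}^p\leqslant\beta^p+8\alpha_0^p\leqslant(2\beta)^p$ for small $\eps$. By Lemma \ref{sampling}(ii), Lemma \ref{picard} applies with $r=p+\iota$ and $K=C\beta^{3r/2}$, and its constants do not depend on $\eps$. Take
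$$
n=\left\lceil(22+\iota)\frac{\log(1/\eps)}{\log\beta}\right\rceil .
$$
Since $C^n\beta=\eps^{-o(1)}$, the error is at most $\eps^{1+\iota/2-o(1)}$. The cost is at most
$$
C^n\beta^{2rn}=\eps^{-2(p+\iota)(22+\iota)-o(1)}.
$$
We apply Chebyshev's inequality and let $\iota\to0$ to obtain $\gamma(\alpha)\leqslant44p$.

If $\alpha$ has a square-integrable density, use Lemma \ref{sampling}(i) for the original equation, with $\beta=n$. The error is at most $C^nn^{-n/2}$, and the cost is at most $C^nn^{(2+\iota)n/2}$. The least $n\geqslant3$ for which this error bound is below $\eps/2$ satisfies $n\log n=(2+o(1))\log(1/\eps)$. The cost is then $\eps^{-2-\iota-o(1)}$.
\end{proof}

\begin{corollary}
Assume (H2.1). Equation (\ref{state}) can be solved at polynomial cost over the class (H2.2) if and only if $p(\alpha)<+\infty$. This property does not depend on $\mu$ or $L$.
\end{corollary}

\section{Applications}\label{applications}

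We apply (\ref{main}) first to the two types of anticipation singled out in \cite{Cheng}, and then to singular measures. Throughout, $\mu$ is an arbitrary finite signed measure and the data range over (H2.2).

\subsection{Moving-Average Anticipation.}

\begin{proposition}
Let $\alpha(d\theta)=k(\theta)d\theta$ with $k\geqslant0$.

(i) If $k\in L^2(0,T)$, then $\gamma(\alpha)=2$.

(ii) If $k\in L^r(0,T)$ with $1<r<2$, then $p(\alpha)\leqslant r/(r-1)$, and the cost is polynomial.

(iii) If $k(\theta)=\theta^{s-1}$ with $0<s<1$, then $p(\alpha)=\max(2,1/s)$.
\end{proposition}
\begin{proof}
Part (i) follows from Lemma \ref{two} and Theorem \ref{upper}. Part (ii) is the Hausdorff--Young inequality for $e^{-\beta\theta}k(\theta)1_{[0,T]}$. In (iii), we have $\La\alpha(z)=c_sz^{-s}+O(e^{-\beta T})$ on the line $\operatorname{Re}z=\beta$, with $c_s>0$. The integral in (\ref{index}) is therefore bounded if $ps>1$, and grows exponentially in $\beta$ if $ps<1$.
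\end{proof}

Part (i) covers the exponential and uniform weights of the climate and consumption models in \cite{Cheng}, now with nonlinear path-dependent generators. Over any finite horizon, they have the same cost exponent as a single expectation.

\subsection{Point-wise Anticipation.}

\begin{proposition}\label{point}
(i) If $\alpha$ is the unit mass at $\delta\in(0,T)$, then $p(\alpha)=\max(2,T/\delta)$. Hence $\gamma(\alpha)$ lies between two universal multiples of $T/\delta$.

(ii) Under (H2.1), if $\alpha([0,\delta))=0$ for some $\delta>0$, the cost is polynomial.

(iii) Under (H2.1), if $\alpha(\{0\})>0$, the cost is not polynomial.
\end{proposition}
\begin{proof}
In (i), the integral in (\ref{index}) equals $2e^{\beta(T-p\delta)}$. In (ii), it is at most $2\alpha_0^pe^{\beta(T-p\delta)}$. In (iii), $\La\alpha(\beta+i\xi)\to\alpha(\{0\})$ uniformly in $\xi$ as $\beta\to+\infty$.
\end{proof}

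\begin{remark}
The generators in \cite{Cheng} may depend on both $Z(t)$ and $Z_a(t)$. With Lipschitz path-dependent data, that class contains the case $\alpha=\delta_0$ of (\ref{state}). By Proposition \ref{point}(iii), no scheme has polynomial cost on all of it.
\end{remark}

\subsection{Cantor-Type Anticipation.}

For $\vartheta>2$, let $\alpha_\vartheta$ be the law of $T(\vartheta-1)\sum_{k\geqslant1}\epsilon_k\vartheta^{-k}$, where the $\epsilon_k$ are independent and uniform on $\{0,1\}$. This is the Cantor measure on $[0,T]$ with contraction ratio $1/\vartheta$.

Recall that a Pisot number is a real algebraic integer greater than $1$ whose other conjugates lie in the open unit disc. Every integer $\vartheta\geqslant3$ is one. Part (ii) below adapts the argument of Erd\H os \cite{E39}.

\begin{proposition}
(i) For all $\vartheta>2$ outside a set of Hausdorff dimension zero, $\gamma(\alpha_\vartheta)<+\infty$.

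(ii) If $\vartheta>2$ is a Pisot number, then $\gamma(\alpha_\vartheta)=+\infty$.
\end{proposition}
\begin{proof}
(i) We use the Erd\H os--Kahane theorem (see \cite[Section 6]{PSS} and \cite[Section 2]{Sh}). It states that, outside a set of parameters of Hausdorff dimension zero, $|\La\alpha_\vartheta(i\xi)|=O(|\xi|^{-s})$ for some $s=s(\vartheta)>0$. Then $\La\alpha_\vartheta(i\,\cdot)\in L^p(\R)$ for some finite $p\geqslant2$. The function $\La\alpha_\vartheta(\beta+i\,\cdot)$ is its convolution with a Poisson kernel, and so has no larger norm.

(ii) The Laplace transform is the product over $k\geqslant1$ of $\frac12\big(1+\exp(-T(\vartheta-1)\vartheta^{-k}z)\big)$. We have $|1+re^{i\phi}|\geqslant(1+r)|\cos(\phi/2)|$ for $r\geqslant0$. With $\xi=2\pi x/(T(\vartheta-1))$, this gives
\begin{equation}\label{product}
|\La\alpha_\vartheta(\beta+i\xi)|\geqslant\La\alpha_\vartheta(\beta)\prod_{k\geqslant1}|\cos(\pi x\vartheta^{-k})| .
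\end{equation}
Since $\alpha_\vartheta([0,T\vartheta^{-k}])=2^{-k}$, we have $\La\alpha_\vartheta(\beta)\geqslant c/\beta$ for large $\beta$. In this proof the constants depend on $\vartheta$.

Let $\Delta(x)$ be the distance from $x$ to $\mathbb Z$. For a Pisot number, $\sum_{i\in\mathbb Z}\Delta(\vartheta^i)<+\infty$. No term equals $1/2$, because $\vartheta^i$ is an algebraic integer for $i\geqslant0$ and is less than $1/2$ for $i<0$. Choose $\eta>0$ and an integer $m\geqslant1$ with
$$
\sup_i\Delta(\vartheta^i)\leqslant\tfrac12-3\eta,\qquad\sum_{|i|\geqslant m/2}\Delta(\vartheta^i)\leqslant\eta .
$$
For $I\subset\{m,2m,\dots,Nm\}$, let $x\in\sum_{j\in I}\vartheta^j+[0,\eta]$. Then
$$
\sup_{k\geqslant1}\Delta(x\vartheta^{-k})\leqslant\tfrac12-\eta,\qquad\sum_{k\geqslant1}\Delta(x\vartheta^{-k})\leqslant C(1+|I|).
$$
So the product in (\ref{product}) is at least $e^{-C(1+|I|)}$. The $2^N$ intervals are disjoint because $\vartheta>2$. For a suitable $N\geqslant c\beta$, they all correspond to frequencies $|\xi|\leqslant e^{\beta T}$. Hence, for every $p$, the integral in (\ref{index}) is at least
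$$
c\beta^{-p}\sum_Ie^{-Cp|I|}=c\beta^{-p}\big(1+e^{-Cp}\big)^N .
$$
This grows exponentially in $\beta$, and so $p(\alpha_\vartheta)=+\infty$.
\end{proof}

\section{Conclusion.}

For scalar anticipated BSDEs with Lipschitz path-dependent data and a nonnegative anticipation measure for $Z$, Theorems \ref{lower} and \ref{upper} decide exactly when polynomial cost is possible. They also determine the cost exponent up to a universal factor. Both answers are read from the Laplace transform of the measure.

Three questions remain. First, we have found the exact exponent only for square-integrable densities, and we do not know it for a general point-wise lag. Second, the upper bound does not use the sign of $\alpha$, but the lower bound does, so necessity for signed measures is open. Third, the hard instances use a nonsmooth generator, and it is natural to ask how the criterion changes for smooth ones.

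\end{document}
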